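\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\Ls}{\mathcal L}
\newcommand{\X}{\mathcal X}
\newcommand{\Err}{\mathcal E}
\newcommand{\Rr}{\mathfrak R}
\newcommand{\dd}{\mathbf d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Normalized Stochastic Neural Network Operators and\\ Sharp Mean-Square Rates beyond the Karhunen--Lo\`eve Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A normalized stochastic neuron is the Wiener integral of a product of sigmoidal densities divided by the sum of all such products in the network. Without the division, $N$ neurons cannot beat $N$ terms of the Karhunen--Lo\`eve expansion, whose mean square error for fractional Brownian motion has order $N^{-2H}$. We show that the division removes this barrier. For the logistic sigmoid and Riemann--Liouville fractional Brownian motion with $H\ne1/2$, the least error lies between $\exp(-CN^{1/2})$ and $C\exp(-cN^{1/2})$, with no restriction on weights or coefficients. For rough Riemann--Liouville sheets with $d$ parameters, the exact exponent of $N$ is $1/(2d)$. For weighted analytic kernels singular on the diagonal, the exact worst-case exponent is $1/(d+1)$ in the convolution case and $1/(2d+1)$ in general. We also decide which sigmoids give such rates. If the density $\Ls$ has an eventually monotone logarithmic derivative, they occur precisely when $x\Ls'(x)/\Ls(x)$ is unbounded. Otherwise no locally nondeterministic process is approximated faster than algebraically.
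\end{abstract}

\noindent\textbf{Keywords:} Stochastic neuron, Neural network operators, Mean square approximation, Fractional Brownian motion, Karhunen--Lo\`eve expansion.\\
\textbf{MSC Classification:} 41A25, 41A30, 41A46, 60G22, 60G60.

\section{Introduction}

Networks with one hidden layer of sigmoidal units are dense among continuous functions on a cube \cite{Cy}. The theory of neural network operators (NNOs), begun in \cite{CE}, makes such approximation constructive. In the Kantorovich NNOs of Costarelli and Spigler \cite{CS}, each unit is a product of bell-shaped densities divided by the sum of all the products. On a full grid this denominator is bounded above and below, and its role is to reproduce constants.

For functions that are analytic away from a singular set, geometrically graded meshes give stretched-exponential rates \cite{GB}. Marcati \textit{et al.} \cite{MOPS} transferred such rates to deep ReLU networks for point and edge singularities; see also \cite{OS}. Huybrechs and Trefethen \cite{HT} related root-exponential rational approximation to translates of a sigmoid in a logarithmic variable.

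Belli \textit{et al.} \cite{Be} approximated a random process $X_t=\int\zeta(t,s)\,dW_s$ by replacing its kernel with a network. A product unit $u(t)v(s)$ then becomes the stochastic neuron $u(t)\int v\,dW$. A sum of $N$ such neurons has rank at most $N$, so its integrated mean square error (MSE) is at least that of the $N$-term Karhunen--Lo\`eve expansion. For standard and Riemann--Liouville fractional Brownian motion this error has order $N^{-2H}$ \cite{Br,VG}, which is very slow for rough processes. Outside the network setting, Bayer and Breneis \cite{BB} obtained errors $\exp(-c\sqrt N)$ with sums of $N$ Ornstein--Uhlenbeck processes. Their method concerns completely monotone convolution kernels in one variable, and the cut-off at $s=t$ is built into each summand.

Recently, Saini and Singh \cite{SS} introduced Kantorovich-type stochastic NNOs (K-SNNOs), in which the denominator stands inside the stochastic integral. They stated a convergence theorem and an algebraic rate. They also proposed three further topics: multidimensional processes, the choice of activation, and the balance between cost and accuracy. Their operator uses only diagonal grid cells, and as a result it does not converge in general (Remark~\ref{rem:SS}). The full grid restores convergence of the integrated MSE by \cite{CS}. However, its denominator factorizes, so the Karhunen--Lo\`eve bound applies again.

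In the present work we keep the normalized neurons of \cite{SS}, let their weights and thresholds vary, and address all three topics. Write $\Err_N$ for the least integrated MSE with $N$ neurons.
\begin{enumerate}
\item[(i)] For light-tailed sigmoids, $\Err_N$ decays at a stretched-exponential rate on a class that contains fractional, multifractional and Mat\'ern-type models, in any dimension (Theorem~\ref{th:upper}).
\item[(ii)] For the logistic sigmoid, $\log(1/\Err_N)\asymp\sqrt N$ for Riemann--Liouville fractional Brownian motion with $H\ne1/2$, and $\log(1/\Err_N)\asymp N^{1/(2d)}$ for the rough sheets (Theorem~\ref{th:lower} and Corollary~\ref{cor:exact}). The exponents in (i) for kernels singular on the diagonal are also optimal (Theorem~\ref{th:class}).
\item[(iii)] For heavy-tailed sigmoids, only algebraic rates are possible for locally nondeterministic processes (Theorem~\ref{th:heavy}). This yields a necessary and sufficient condition on the activation (Theorem~\ref{th:dich}).
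\end{enumerate}
All lower bounds allow arbitrary real parameters.

The proof of (i) combines the graded meshes of \cite{GB} with softmax gating, an idea from mixtures of experts \cite{JJ}. For (ii), the classical method of rational approximation would compare ranks of Hankel matrices \cite{Pe}, but a normalized network can have infinite rank. The main new step is Lemma~\ref{lem:corr}: near a typical point of the diagonal, the denominator is close to a correlation matrix after its rows and columns are rescaled. Schur's product theorem then lets us apply the rank argument to the numerator.

\section{Preliminaries}

Let $\T=[0,1]^d$ and let $W$ be Gaussian white noise on $\T$. We consider processes
\[
X_t=\int_\T\zeta(t,s)\,dW_s,\qquad \zeta\in L^2(\T\times\T).
\]
Cubes and boxes are closed and parallel to the axes. Positive constants $c,C$ may depend on the process and the activation, but never on the network or its size.

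As in \cite{CS,SS}, $\sigma$ is non-decreasing, has limits $0$ and $1$ at $-\infty$ and $+\infty$, and satisfies:
\begin{enumerate}
\item[(P1)] $\sigma-\frac12$ is odd;
\item[(P2)] $\sigma\in C^2(\R)$, and $\sigma$ is concave on $[0,\infty)$;
\item[(P3)] $\sigma(x)=O(|x|^{-1-\epsilon})$ as $x\to-\infty$, for some $\epsilon>0$.
\end{enumerate}
We also assume $\sigma<1$ on $\R$, so that no denominator vanishes. Put
\[
\Ls(x)=\tfrac12[\sigma(x+1)-\sigma(x-1)],\qquad V=-\log\Ls .
\]
Then $\Ls$ is positive, even, and non-increasing on $[0,\infty)$ with limit $0$. Three conditions on its tails will appear.
\begin{enumerate}
\item[(G)] There are $a_k>0$ and $b_k\in\R$ such that $\Ls(b_k-a_kz)/\Ls(b_k)\to e^z$ locally uniformly in $z\in\R$.
\item[(S)] For each $M\in\mathbb N$ there are $a>0$ and $b\ge0$ such that $\Ls(b+(j+1)a)\le\frac12\Ls(b+ja)$ for $0\le j<M$.
\item[(E)] $\sup_x x^2|V''(x)|<\infty$.
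\end{enumerate}
Condition (G) is a sequential form of the Gumbel condition of extreme value theory \cite{BGT}. For the logistic function $\sigma(x)=(1+e^{-x})^{-1}$ we have
\begin{equation}\label{eq:logistic}
\Ls(x)=\frac{\sinh1}{2(\cosh x+\cosh1)},
\end{equation}
so (G) and (E) both hold.

\begin{lemma}\label{lem:tails}
Condition {\rm(G)} implies {\rm(S)}, and {\rm(S)} implies $\sup_{x>0}xV'(x)=\infty$. If $V'$ is monotone near $+\infty$, these three properties are equivalent.
\end{lemma}

\begin{proof}
Under (G), take $a=a_k$ and $b=b_k+a_k$ with $k$ large. Here $b>0$ because $\Ls(b)<\Ls(b_k)$, and (S) follows. If $xV'(x)\le C$, then $V(b+(j+1)a)-V(b+ja)\le C/j$, so (S) fails.

Now let $V'$ be eventually monotone and $xV'(x)$ unbounded. Since $V\to\infty$, the function $h=1/V'$ is eventually finite, positive and monotone. Along some sequence $R\to\infty$ we therefore have $\epsilon:=R^{-1}\max_{[R/2,R]}h\to0$. The measure $|dh|$ has mass at most $\epsilon R$ on $[R/2,R]$. The weak-type Hardy--Littlewood maximal inequality gives $b\in[5R/8,7R/8]$ with $|h(y)-h(b)|\le C\epsilon|y-b|$ on $[R/2,R]$. Put $a=h(b)\le\epsilon R$. For bounded $z$,
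\[
\frac{d}{dz}\log\Ls(b-az)=\frac{a}{h(b-az)}=1+O(\epsilon),
\]
which proves (G).
\end{proof}

The next definition is a version of the weighted analytic classes of $hp$-approximation; compare \cite{MOPS}.

\begin{definition}\label{def:type}
Let $A:\R^{2d}\to\R^D=\R^{d_0}\times\dots\times\R^{d_q}$ be a linear surjection, where $d_0=0$ is allowed. Write $y=(y_0,\dots,y_q)$, and split multi-indices in the same way. Let $\Rr\supset A(\T\times\T)$ be a compact box, let $\gamma,B>0$, and put $w(y)=\prod_{j=1}^q|y_j|^{\gamma-d_j/2}$. The kernel $\zeta=k\circ A$ has \emph{type $(D,q)$} if $k$ is smooth on $\{y\in\Rr:y_1,\dots,y_q\ne0\}$ and satisfies there
\begin{equation}\label{eq:type}
|\partial^\alpha k(y)|\le B^{|\alpha|+1}\,\alpha!\;w(y)\prod_{j=1}^q|y_j|^{-|\alpha_j|}\qquad\text{for all }\alpha .
\end{equation}
\end{definition}

The two main cases have the single singular variable $y_1=t-s\in\R^d$. With $A(t,s)=t-s$ we obtain convolution kernels, of type $(d,1)$. With $A(t,s)=(t,t-s)$ we obtain kernels with variable coefficients, of type $(2d,1)$.

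We also need a weak form of Berman's local nondeterminism \cite{Ber}.

\begin{definition}\label{def:LND}
A process is \emph{locally nondeterministic} if there are a cube $I_0\subset\T$ and $c,\kappa>0$ with the following two properties. First, $E|X_t|^2$ is bounded on $I_0$. Second, for $t\in I_0$ and $0<r\le1$, the $L^2$-distance from $X_t$ to the span of $\{X_{t-jre_1}:j\in\mathbb N,\ j\ge1,\ t-jre_1\in I_0\}$ is at least $cr^\kappa$.
\end{definition}

Finally, we recall two classical results. For matrices, $\circ$ denotes the entrywise product. A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal.

\begin{theorem}[Schur; see \cite{HJ}]\label{th:Schur}
The entrywise product of positive semidefinite matrices is positive semidefinite. In particular, if $G\succeq\lambda\,\mathrm{Id}$ and $M$ is a correlation matrix, then $G\circ M\succeq\lambda\,\mathrm{Id}$.
\end{theorem}

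\begin{theorem}[Warren \cite{Wa}]\label{th:Warren}
If $k\ge p$, then $k$ real polynomials of degree at most $\Delta$ in $p$ variables take at most $(4e\Delta k/p)^p$ sign vectors in $\{-1,1\}^k$.
\end{theorem}

\section{Normalized stochastic NNOs}

\begin{definition}
For $\mathbf x=(t,s)\in\R^{2d}$ and arbitrary real $a_{il},b_{il},c_i$, let
\[
\Phi_i(\mathbf x)=\prod_{l=1}^{2d}\Ls(a_{il}\mathbf x_l+b_{il})=u_i(t)v_i(s),\qquad
P=\sum_{i=1}^Nc_i\Phi_i,\qquad Q=\sum_{i=1}^N\Phi_i .
\]
The \emph{normalized stochastic neurons} and the \emph{network} are
\[
\phi_i(t)=\int_\T\frac{\Phi_i(t,s)}{Q(t,s)}\,dW_s,\qquad \X_t=\sum_{i=1}^Nc_i\phi_i(t).
\]
The network has kernel $K=P/Q$. Taking infima over all networks with at most $N$ neurons, we set
\[
\Err_N(X)=\inf\int_\T E|X_t-\X_t|^2\,dt=\inf\|\zeta-K\|_{L^2(\T\times\T)}^2 .
\]
\end{definition}

\begin{remark}\label{rem:SS}
The K-SNNO of \cite{SS} is the case $d=1$, $\Phi_j(t,s)=\Ls(nt-j)\Ls(ns-j)$, with $c_j$ the mean of $\zeta$ over a diagonal cell. Its kernel is symmetric. Hence its integrated MSE is at least $\frac14\iint|\zeta(t,s)-\zeta(s,t)|^2\,dt\,ds$ for every $n$. This equals $1/4$ for Brownian motion and $1/480$ for the test kernel $t^2s$ of \cite{SS}. In both cases $0\le K\le1$, so by bounded convergence the MSE cannot tend to zero at every $t$. Thus \cite[Theorem~3.4]{SS} is false as stated: its proof identifies the diagonal sum with the double sum of \cite{CS}. We use no result of \cite{SS}.
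\end{remark}

We begin with the direct estimate.

\begin{theorem}\label{th:upper}
Assume {\rm(G)}, and let $\zeta$ have type $(D,q)$. Then
\[
\Err_N(X)\le C\exp\bigl(-cN^{1/(D+q)}\bigr).
\]
The neurons can be chosen to depend only on $N,\sigma,A,\Rr,\gamma,B$, with coefficients linear in $k$. For the logistic sigmoid, all parameters can be bounded by $\exp(CN^{1/(D+q)})$.
\end{theorem}

\begin{proof}
Let $m$ be a large integer and $\delta=2^{-m}$. Put $r_0(y)=1$ and $r_j(y)=\max(|y_j|,\delta)$ for $j\ge1$. For $z\in\Rr$, introduce the local coordinates
\[
\xi^z(y)=\Bigl(\frac{y_j-z_j}{r_j(z)}\Bigr)_{0\le j\le q}\in\R^D,\qquad
\pi_l^z(y)=\frac{e^{\xi_l^z(y)}}{1+e^{\xi_l^z(y)}}\quad(1\le l\le D).
\]
Call $z$ \emph{regular} if $|z_j|\ge\delta$ for all $j\ge1$.

\emph{Step 1: local polynomials.} Let $z$ be regular. By \eqref{eq:type}, the Taylor coefficients of $k$ at $z$ in the variable $\xi$ are at most $B^{|\alpha|+1}w(z)$. By Taylor's formula with remainder, there is $c_0>0$ such that this series represents $k(y)$, and $w(y)\asymp w(z)$, whenever $y\in\Rr$ and $|\xi^z(y)|_\infty\le c_0$. Substituting $\xi_l=\log(\pi_l/(1-\pi_l))$ gives a holomorphic function of $\pi$, bounded by $Cw(z)$ on a polydisc $|\pi_l-\frac12|\le\rho$. The constants $c_0,\rho,C$ do not depend on $m$ or $z$.

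Let $p_z$ be the part of its Taylor series at $(\frac12,\dots,\frac12)$ of degree at most $m$ in each variable. Fix $\theta=\min(c_0/4,\rho/2,1/8)$. Since $|\pi_l-\frac12|\le|\xi_l|/4$, Cauchy's estimates give
\begin{equation}\label{eq:local}
|k(y)-p_z(\pi^z(y))|\le C2^{-m}w(y)\qquad\text{if }y\in\Rr,\ |\xi^z(y)|_\infty\le4\theta .
\end{equation}
If $z$ is not regular, put $p_z=0$. Write $p_z$ in Bernstein form,
\[
p_z(\pi)=\sum_{\alpha\in\{0,\dots,m\}^D}c_{z,\alpha}\prod_{l=1}^D\binom m{\alpha_l}\pi_l^{\alpha_l}(1-\pi_l)^{m-\alpha_l}.
\]
The Bernstein coefficients of $(2x-1)^i=(x-(1-x))^i(x+(1-x))^{m-i}$ have modulus at most $1$, and $w(z)\le e^{Cm}$ for regular $z$. Hence $|c_{z,\alpha}|\le e^{Cm}$.

\emph{Step 2: a quotient of exponential sums.} Write $\Rr=\prod_j\Rr_j$. Choose finite sets $Z_j\subset\Rr_j$ with $\dist(y_j,Z_j)\le\theta r_j(y)$ on $\Rr$. By covering dyadic shells separately, we can arrange $\#Z_0\le C$ and $\#Z_j\le Cm$. For $z\in Z=\prod_jZ_j$, define the affine functions
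\[
\ell_{z,\alpha}(y)=\delta^{-4}(2z\cdot y-|z|^2)+\alpha\cdot\xi^z(y)+\sum_l\log\binom m{\alpha_l}.
\]
The binomial theorem gives
\[
G_z:=\sum_\alpha e^{\ell_{z,\alpha}}=e^{\delta^{-4}(|y|^2-|y-z|^2)}\prod_l(1+e^{\xi_l^z})^m,
\qquad
k_m:=\frac{\sum_{z,\alpha}c_{z,\alpha}e^{\ell_{z,\alpha}}}{\sum_{z,\alpha}e^{\ell_{z,\alpha}}}
=\frac{\sum_zG_z\,p_z(\pi^z)}{\sum_zG_z}.
\]

\emph{Step 3: the error.} Fix $y\in\Rr$. Call $z\in Z$ \emph{near} if $|y-z|^2\le\dist(y,Z)^2+\theta^2\delta^2$. The product over $l$ in $G_z$ lies between $1$ and $e^{Cm/\delta}$. Thus, for large $m$, a point $z$ that is not near has
\[
G_z\Big/\sum_{z'}G_{z'}\le\exp(Cm/\delta-\theta^2\delta^{-2})\le e^{-1/\delta}.
\]
Together, these points contribute at most $2^{-m}(1+w(y))$ to $|k(y)-k_m(y)|$.

Let $z$ be near. Since $Z$ is a product, $|y_j-z_j|\le2\theta r_j(y)$ for every $j$. Hence $r_j(y)\le2r_j(z)$ and $|\xi^z(y)|_\infty\le4\theta$. If $z$ is regular, \eqref{eq:local} applies. If not, then $p_z=0$ and $|y_j|\le2\delta$ for some $j\ge1$. Therefore
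\[
|k-k_m|\le C2^{-m}(1+w)+Bw\sum_{j=1}^q\mathbf 1_{\{|y_j|\le2\delta\}} .
\]
The image under $A$ of Lebesgue measure on $\T\times\T$ has bounded density. It follows that
\[
\|\zeta-k_m\circ A\|_2^2\le C(4^{-m}+\delta^{2\gamma}).
\]

\emph{Step 4: the neurons.} For $i=(z,\alpha)$, write $\ell_i(A\mathbf x)=\sum_{l=1}^{2d}\ell_{il}(\mathbf x_l)$ with affine $\ell_{il}$. Put
\[
\Phi_i(\mathbf x)=\prod_l\Ls\bigl(b-a\,\ell_{il}(\mathbf x_l)\bigr).
\]
As $(a,b)$ runs through the sequence in (G), $\Phi_i/(\Ls(b)^{2d}e^{\ell_i\circ A})\to1$ uniformly on $\T\times\T$. The factor $\Ls(b)^{2d}$ cancels in $K$. Since $|c_i|\le e^{Cm}$, a relative error $e^{-C'm}$ suffices for $|K-k_m\circ A|\le2^{-m}$. For the logistic sigmoid, the coefficients of $\ell_{il}$ are at most $e^{Cm}$, and by \eqref{eq:logistic} we may take $a=1$ and $b=e^{C''m}$.

The network has at most $Cm^q(m+1)^D$ neurons. Choosing $m\asymp N^{1/(D+q)}$ finishes the proof.
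\end{proof}

We turn to lower bounds. The first lemma describes the denominator of an arbitrary network near the diagonal.

\begin{lemma}\label{lem:corr}
Assume {\rm(E)} and fix a cube $I\subset\T$. There is a constant $C_*$ with the following property. Let $Q$ be the denominator of a network with $N\le n$ neurons. Let $x_1,\dots,x_n\in\R^d$ satisfy $|x_\mu|\le r$, where $C_*n^6\sqrt r\le1$. Then, for every $\tau$ in a subset of $I$ of measure at least $|I|/2$, there are numbers $\lambda_\mu,\lambda'_\nu>0$ and a correlation matrix $M^0$ such that
\[
\bigl|\lambda_\mu\,Q(\tau+x_\mu,\tau-x_\nu)\,\lambda'_\nu-M^0_{\mu\nu}\bigr|\le C_*n^6\sqrt r\qquad(1\le\mu,\nu\le n).
\]
\end{lemma}

\begin{proof}
By enlarging $C_*$, we may suppose that $n^6\sqrt r$ is smaller than any required constant.

\emph{Step 1: reduction to exponentials.} Tile $I$ by cubes of side $\rho\in[\sqrt r,2\sqrt r]$. By (E), a non-constant function $\log\Ls(ax+b)$ has second derivative bounded by $C|x+b/a|^{-2}$. For each of the at most $2dN$ non-constant factors in the network, discard the tiles on which the corresponding coordinate comes within $c/n$ of $-b/a$. For small $c$, this removes at most a quarter of $I$.

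Let $I'$ be a remaining tile. For $t,s$ within distance $r$ of $I'$, we have $\log\Phi_i=\ell_i+O(n^2r)$ with $\ell_i$ affine. Since the entries of a correlation matrix are bounded by $1$, it suffices to treat $Q=\sum_ie^{\ell_i}$. Put
\[
f_i(\tau,x)=\ell_i(\tau+x,\tau-x),\qquad \dd_i=\nabla_\tau f_i,\qquad F=\log\sum_ie^{f_i},
\]
and let $x_{\mu\nu}=\frac12(x_\mu+x_\nu)$ and $h_{\mu\nu}=\frac12(x_\mu-x_\nu)$. Then
\[
\log Q(\tau+x_\mu,\tau-x_\nu)=F(\tau+h_{\mu\nu},x_{\mu\nu}).
\]

\emph{Step 2: choice of $\tau$.} The inequality $|(f_i-f_j)(\tau,x_{\mu\nu})|<c\rho n^{-4}|\dd_i-\dd_j|$ confines $\tau$ to a slab of width $2c\rho n^{-4}$. There are at most $n^4$ such slabs. For small $c$ they cover at most a quarter of $I'$. The points that remain, over all tiles, have measure at least $\frac9{16}|I|$. Fix such a point $\tau$. With $\eta=Cn^4\sqrt r$,
\begin{equation}\label{eq:generic}
r|\dd_i-\dd_j|\le\eta\,|(f_i-f_j)(\tau,x_{\mu\nu})|\qquad\text{for all }i,j,\mu,\nu .
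\end{equation}
Define
\[
J_{\mu\nu}=\tfrac12F(\tau,x_\mu)+\tfrac12F(\tau,x_\nu)-F(\tau,x_{\mu\nu}),\qquad
\Delta_{\mu\nu}=F(\tau+h_{\mu\nu},x_{\mu\nu})-F(\tau,x_{\mu\nu}).
\]
Since the $f_i$ are affine, $M^0_{\mu\nu}=e^{-J_{\mu\nu}}$ is the Gram matrix of the unit vectors $\bigl(e^{(f_i-F)(\tau,x_\mu)/2}\bigr)_i$. Thus $M^0$ is a correlation matrix and $J_{\mu\nu}\ge0$. The numbers $\Delta_{\mu\nu}$ can be arbitrarily large, and we must remove them by rescaling.

\emph{Step 3: sums over cycles.} Let $i(\mu,\nu)$ maximize $f_i(\tau,x_{\mu\nu})$, and write $\dd_{\mu\nu}=\dd_{i(\mu,\nu)}$. With $g_j=(f_{i(\mu,\nu)}-f_j)(\tau,x_{\mu\nu})\ge0$, inequality \eqref{eq:generic} gives
\[
\Delta_{\mu\nu}-\dd_{\mu\nu}\cdot h_{\mu\nu}=\log\sum_je^{-g_j+\vartheta_j}-\log\sum_je^{-g_j},\qquad|\vartheta_j|\le\eta g_j .
\]
Both sums are at least $1$, and corresponding terms differ by at most $\eta g_je^{-g_j/2}\le\eta$. Hence
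\begin{equation}\label{eq:Delta}
|\Delta_{\mu\nu}-\dd_{\mu\nu}\cdot h_{\mu\nu}|\le n\eta .
\end{equation}
Next, $\max_if_i\le F\le\max_if_i+\log n$ implies
\[
2(J_{\mu\nu}+\log n)\ge(f_{i(\mu,\mu)}-f_{i(\mu,\nu)})(\tau,x_\mu)+(f_{i(\nu,\nu)}-f_{i(\mu,\nu)})(\tau,x_\nu).
\]
Both terms on the right are non-negative, so \eqref{eq:generic} yields
\begin{equation}\label{eq:slopes}
r|\dd_{\mu\mu}-\dd_{\mu\nu}|+r|\dd_{\mu\nu}-\dd_{\nu\nu}|\le2\eta(J_{\mu\nu}+\log n).
\end{equation}

Consider a simple directed cycle on $\{1,\dots,n\}$ through a vertex $\mu_0$, and let $e,e'$ range over its edges. Since $\sum_eh_e=0$, we have $\sum_e\dd_e\cdot h_e=\sum_e(\dd_e-\dd_{\mu_0\mu_0})\cdot h_e$. Summing \eqref{eq:slopes} along the cycle bounds each term of the last sum by $2\eta\sum_{e'}(J_{e'}+\log n)$. Together with \eqref{eq:Delta}, this gives
\begin{equation}\label{eq:cycle}
\Bigl|\sum_e\Delta_e\Bigr|\le\eta'\sum_e(1+J_e),\qquad\eta'=3n^2\eta .
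\end{equation}

\emph{Step 4: rescaling.} Give the edge $(\mu,\nu)$ the length $\eta'(1+J_{\mu\nu})-\Delta_{\mu\nu}$. By \eqref{eq:cycle}, no cycle has negative length. Let $\chi_\mu$ be the length of a shortest path from $1$ to $\mu$. Then
\[
\Delta'_{\mu\nu}:=\Delta_{\mu\nu}-\chi_\mu+\chi_\nu\le\eta'(1+J_{\mu\nu}).
\]
Combining this with \eqref{eq:cycle} for cycles of length two, we obtain $|\Delta'_{\mu\nu}|\le3\eta'(1+J_{\mu\nu})$. Take $\lambda_\mu=e^{-F(\tau,x_\mu)/2-\chi_\mu}$ and $\lambda'_\nu=e^{-F(\tau,x_\nu)/2+\chi_\nu}$. The rescaled entry is $e^{-J_{\mu\nu}+\Delta'_{\mu\nu}}$. Since $3\eta'\le\frac12$, it differs from $M^0_{\mu\nu}$ by at most
\[
3\eta'(1+J_{\mu\nu})e^{(1-J_{\mu\nu})/2}\le6\eta'\le Cn^6\sqrt r .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hankel}
Let $G_\beta(x,y)=(x+y)^\beta$ if $-1<\beta<0$, and $G_\beta(x,y)=x^\beta+y^\beta-(x+y)^\beta$ if $0<\beta<1$. For every integer $m\ge1$,
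\[
\bigl[G_\beta(e^{-\mu/m},e^{-\nu/m})\bigr]_{\mu,\nu=1}^{m^2}\succeq e^{-C_\beta m}\,\mathrm{Id}.
\]
\end{lemma}

\begin{proof}
Let $\psi(u)=e^{-u}$ if $\beta<0$, and $\psi(u)=1-e^{-u}$ if $\beta>0$. In both cases
\[
G_\beta(x,y)=\frac1{|\Gamma(-\beta)|}\int_0^\infty\psi(ux)\psi(uy)\,u^{-\beta-1}\,du .
\]
Put $x_\mu=e^{-\mu/m}$. Plancherel's theorem for the Mellin transform gives
\[
\sum_{\mu,\nu}\lambda_\mu\lambda_\nu G_\beta(x_\mu,x_\nu)=\frac1{2\pi|\Gamma(-\beta)|}\int_\R\bigl|\Gamma(-\tfrac\beta2-i\omega)\bigr|^2\Bigl|\sum_\mu\lambda_\mu x_\mu^{\beta/2}e^{-i\omega\mu/m}\Bigr|^2d\omega .
\]
By Stirling's formula, the first factor in the integrand is at least $ce^{-4|\omega|}$. Restrict the integral to $|\omega|\le\pi m$, where the exponentials are orthogonal, and use $x_\mu^\beta\ge e^{-m}$.
\end{proof}

\begin{theorem}\label{th:lower}
Assume {\rm(E)}. Let either $d=1$ and $H_1\in(0,1)\setminus\{\frac12\}$, or $d\ge2$ and $H_1,\dots,H_d\in(0,\frac12)$. Suppose that there are a cube $I_0\subset\T$ and a Lipschitz function $g$ without zeros on $I_0$ such that
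\begin{equation}\label{eq:sing}
\zeta(t,s)=\bigl(g(t)+O(|t-s|)\bigr)\prod_{j=1}^d(t_j-s_j)^{H_j-1/2}
\end{equation}
whenever $t,s\in I_0$ and $t_j>s_j$ for all $j$. Then
\[
\Err_N(X)\ge\exp\bigl(-CN^{1/(2d)}\bigr).
\]
\end{theorem}

\begin{proof}
Put $\beta_j=H_j-\frac12$ and $\beta=\sum_j\beta_j<1$. Let $m$ be the least integer with $n:=m^{2d}>3N$. For $\mu,\nu\in\{1,\dots,m^2\}^d$, set
\[
\xi_\mu=(e^{-\mu_j/m})_{j},\qquad
S_{\mu\nu}=\prod_j(\xi_{\mu,j}+\xi_{\nu,j})^{\beta_j},\qquad
G_{\mu\nu}=\prod_jG_{\beta_j}(\xi_{\mu,j},\xi_{\nu,j}).
\]
The matrix $G$ is a tensor product, so Lemma~\ref{lem:hankel} gives $G\succeq e^{-C_1m}\,\mathrm{Id}$. Moreover,
\begin{equation}\label{eq:GS}
G=S\quad\text{if all }\beta_j<0,\qquad
G_{\mu\nu}=\xi_\mu^\beta+\xi_\nu^\beta-S_{\mu\nu}\quad\text{if }d=1,\ \beta>0 .
\end{equation}

Let $\varrho=e^{-C_3m}$, where $C_3$ is large and will be fixed last. No other constant below depends on it. Suppose that a network with at most $N$ neurons satisfies $\|\zeta-K\|_2\le\varrho^{d+2}$. Let $I$ be the cube concentric with $I_0$ and of half its side. Put $x_\mu=\varrho\xi_\mu+y$ with $y\in[0,\varrho^2]^d$. Averaging over $y$, we find a value for which
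\[
\int_I\sum_{\mu,\nu}|(\zeta-K)(\tau+x_\mu,\tau-x_\nu)|^2\,d\tau\le n^2\varrho^4 .
\]
Apply Lemma~\ref{lem:corr} with $r=2\sqrt d\,\varrho$. We can choose $\tau$ so that its conclusion holds and all $n^2$ errors are at most $Cn\varrho^2$. Define
\[
\widehat S_{\mu\nu}=\frac{K(\tau+x_\mu,\tau-x_\nu)}{g(\tau)\varrho^\beta},\qquad
M_{\mu\nu}=\lambda_\mu\,Q(\tau+x_\mu,\tau-x_\nu)\,\lambda'_\nu .
\]
The shift $y$ changes each coordinate of $x_\mu+x_\nu$ by a relative amount of at most $e^m\varrho$. Hence \eqref{eq:sing} gives $|\widehat S_{\mu\nu}-S_{\mu\nu}|\le e^{Cm}\varrho$.

Form $\widehat G$ from $\widehat S$ by the rule \eqref{eq:GS}. Both $Q$ and $KQ=P$ are sums of at most $N$ products of a function of $t$ and a function of $s$. So $M$ and $\widehat S\circ M$ have rank at most $N$. Consequently $\widehat G\circ M$ has rank at most $3N<n$, and it is singular.

On the other hand, $G\circ M^0\succeq e^{-C_1m}\,\mathrm{Id}$ by Theorem~\ref{th:Schur}. The entries of $G$ are at most $e^{Cm}$, so in operator norm
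\[
\|\widehat G\circ M-G\circ M^0\|\le n\,e^{Cm}\bigl(\varrho+n^6\sqrt\varrho\bigr)\le e^{C_2m}\sqrt\varrho .
\]
For $C_3>2(C_1+C_2)$, this makes $\widehat G\circ M$ invertible, a contradiction. Thus $\Err_N(X)\ge\varrho^{2d+4}$, and $m\le CN^{1/(2d)}$.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $\sigma$ be the logistic function, or any sigmoid satisfying {\rm(G)} and {\rm(E)}. Let
\[
X_t=\int_\T\prod_{j=1}^d(t_j-s_j)_+^{H_j-1/2}\,dW_s
\]
be the Riemann--Liouville fractional Brownian motion or sheet, with $H_j$ as in Theorem~\ref{th:lower}. Then
\[
\exp\bigl(-CN^{1/(2d)}\bigr)\le\Err_N(X)\le C\exp\bigl(-cN^{1/(2d)}\bigr).
\]
\end{corollary}

\begin{proof}
The kernel satisfies \eqref{eq:sing}. It has type $(d,d)$, with $y_j=t_j-s_j$ and $\gamma=\min_jH_j$.
\end{proof}

We next show that Theorem~\ref{th:upper} is optimal on the two main classes of Definition~\ref{def:type}. The method of counting sign patterns of logistic networks on a grid comes from \cite{BW,MM}.

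\begin{theorem}\label{th:class}
Let $\sigma$ be the logistic function, and let $D=d$ or $D=2d$. There is a kernel of type $(D,1)$, with singular variable $t-s$, such that $\Err_N(X)\ge\exp(-CN^{1/(D+1)})$ for all large $N$.
\end{theorem}

\begin{proof}
\emph{Step 1: a random kernel.} Put $x=t-s$, $x'=(x_2,\dots,x_d)$ and
\[
\vartheta_m(t,s)=\Bigl(\frac{\log|x|}m,\ \sqrt d\,\frac{x'}{|x|},\ 2t\Bigr)\in\R^D,
\]
omitting the last block if $D=d$. Let $\psi_{m,\nu}=\cos(2\pi\nu\cdot\vartheta_m)$ for the $m^{D+1}$ indices $\nu\in\{1,\dots,m^2\}\times\{1,\dots,m\}^{D-1}$. Consider the region
\[
t\in[\tfrac14,\tfrac34]^d,\qquad e^{-m}\le4|x|\le1,\qquad x_1>0,\qquad 2\sqrt d\,|x'|_\infty\le|x| .
\]
As a function of $(t,x)$, or of $x$ if $D=d$, the map $\vartheta_m$ sends this region bijectively onto a unit cube, with Jacobian at most $e^{Cm}$. The cosines are orthogonal on that cube. Hence
\begin{equation}\label{eq:riesz}
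\Bigl\|\sum_\nu\xi_\nu\psi_{m,\nu}\Bigr\|_2\ge e^{-Cm}|\xi|\qquad\text{for all real vectors }\xi .
\end{equation}
Each $\psi_{m,\nu}$ extends holomorphically to the complex neighbourhoods $|\tilde x-x|\le c|x|$, $|\tilde t-t|\le1$, where it is bounded by $e^{C_0m}$. Let the $\xi_{m,\nu}$ be independent and uniform on $\{j2^{-m}:1\le j\le2^m\}$. By Cauchy's estimates,
\[
\zeta=\sum_{m\ge1}e^{-(C_0+1)m}m^{-D-1}\sum_\nu\xi_{m,\nu}\psi_{m,\nu}
\]
has type $(D,1)$, with $\gamma=d/2$.

\emph{Step 2: sampling.} Fix a large $m$ and $N=\lfloor c_1m^{D+1}\rfloor$, where $c_1\le1$. Condition on all coefficients except $\xi=(\xi_{m,\nu})_\nu$, and write $\zeta=\zeta_\xi$. Let $M=\lceil e^{C_1m}\rceil$. For $z\in[0,1/M)^{2d}$, let $\|f\|_z$ be the root mean square of $f$ on the grid $z+M^{-1}\{0,\dots,M-1\}^{2d}$. We ignore the null set of $z$ for which the grid meets $t=s$.

Since $|\psi_{m,\nu}|\le1$ and $|\nabla\psi_{m,\nu}|\le Cm/|x|$, the discrete and continuous Gram matrices differ entrywise by $O(mM^{-1/2})$. For large $C_1$, \eqref{eq:riesz} therefore holds for $\|\cdot\|_z$ as well. So there are affine functionals $\Lambda_\nu$ of the grid values, with Lipschitz constant $e^{Cm}$, such that $\Lambda_\nu(\zeta_\xi)=\xi_\nu$.

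Call $\xi$ \emph{good} if $\|\zeta_\xi-K_\xi\|_2<e^{-C_2m}$ for some network $K_\xi$ with at most $N$ neurons. The mean of $\|f\|_z^2$ over $z$ equals $\|f\|_2^2$. Hence there is one $z$ such that $\|\zeta_\xi-K_\xi\|_z\le2e^{-C_2m}$ for at least half of the good $\xi$. If $C_2$ is large, these satisfy $|\Lambda_\nu(K_\xi)-\xi_\nu|<2^{-m-1}$. Each is then determined by the signs of the non-zero numbers
\[
\Lambda_\nu(K_\xi)-(j+\tfrac12)2^{-m},\qquad0\le j<2^m .
\]

\emph{Step 3: counting.} By \eqref{eq:logistic}, a grid value of $K$ is a quotient of polynomials of degree at most $CNM$ in the at most $(4d+1)N$ variables $c_i$, $e^{a_{il}/M}$ and $e^{a_{il}z_l+b_{il}}$. Its denominator is positive. After clearing denominators, the signs above are those of $2^mm^{D+1}$ polynomials of degree at most $CNM^{2d+1}$. Apply Theorem~\ref{th:Warren} to each network size up to $N$. It follows that there are at most $e^{C_3mN}$ good vectors, with $C_3$ independent of $c_1$.

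Thus $\xi$ is good with probability at most $\exp((C_3c_1-\log2)m^{D+2})$. For small $c_1$ this is summable in $m$. By the Borel--Cantelli lemma, almost every kernel satisfies $\Err_{\lfloor c_1m^{D+1}\rfloor}\ge e^{-2C_2m}$ for all large $m$. Monotonicity in $N$ gives the result.
\end{proof}

We now examine activations with heavy tails.

\begin{theorem}\label{th:heavy}
If {\rm(S)} fails and $X$ is locally nondeterministic, then $\Err_N(X)\ge(N+1)^{-C}$. The bound persists if the network is driven by any orthogonal random measure with finite control measure in place of $W$.
\end{theorem}

\begin{proof}
\emph{Step 1: a cube on which the $u_i$ are almost constant.} Let (S) fail for $M$, and put $R=2M$. One half of any interval lies on one side of the origin. So, among the $R$ equal parts of any interval, there is one on which $\osc V<\log2$.

Divide a given interval into $R^{2p}$ equal parts and choose one at random. Its ancestor of generation $p$ has $\osc V>1$ with probability at most $(1-1/R)^p$. On any other ancestor, $V$ has total variation at most $2$. Hence the mean of $\min(1,\osc V)$ over the parts is at most
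\[
(1-1/R)^p+2R^{-p}\le3(1-1/R)^p .
\]
Apply this to each of the at most $dN$ factors of the $u_i$, on a random subcube of $I_0$, and sum. For any $0<\eta<\frac14$, we obtain a cube $I\subset I_0$ of side $\rho\ge(\eta/N)^{C}$ on which every $\log u_i$ oscillates by at most $\eta$. Take $2\eta=(N+1)^{-2\kappa-2}$, with $\kappa$ as in Definition~\ref{def:LND}. Then $\rho\ge(N+1)^{-C_1}$.

\emph{Step 2: approximate finite rank.} Fix $t^*\in I$ and put $\varepsilon(t,s)=1-Q(t,s)/Q(t^*,s)$. Then $|\varepsilon|\le2\eta$ on $I\times\T$. For an integer $k\ge1$,
\[
K(1-\varepsilon^k)=\frac{P(t,s)}{Q(t^*,s)}\sum_{j<k}\varepsilon^j .
\]
For each $s$, the right side is a polynomial of degree at most $k$ in the $u_i(t)$. It therefore lies in a fixed space $U$ of functions of $t$, of dimension at most $n=(N+1)^k$.

\emph{Step 3: comparison with $X$.} Put $r=\rho/(2n)$, and cut $I$ into $2n$ slabs of width $r$ orthogonal to $e_1$. For $t$ in the first slab, let $t^j=t+(j-1)re_1$, $1\le j\le2n$. By Gram--Schmidt, the covariance matrix of the $X_{t^j}$ has determinant at least $(cr^\kappa)^{4n}$. Its eigenvalues are at most $Cn$. So its $(n+1)$-th largest eigenvalue is at least $cr^{4\kappa}/n$.

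The vectors $\lambda$ with $\sum_j\lambda_jf(t^j)=0$ for all $f\in U$ form a subspace of codimension at most $n$. This subspace contains a unit vector with $\|\sum_j\lambda_jX_{t^j}\|\ge cr^{2\kappa}n^{-1/2}$, where $\|\cdot\|$ is the mean square norm. Put $e(t)^2=\sum_j\|X_{t^j}-\X_{t^j}\|^2$. By Step 2 and the isometry of the stochastic integral,
\[
\Bigl\|\sum_j\lambda_j\X_{t^j}\Bigr\|\le(2\eta)^k\sum_j|\lambda_j|\,\|\X_{t^j}\|\le n^{-2\kappa-2}\bigl(C\sqrt n+e(t)\bigr).
\]
Consequently,
\[
2e(t)\ge n^{-2\kappa-1/2}\bigl(c\rho^{2\kappa}-C/n\bigr),
\]
where $c,C,\rho$ do not depend on $k$. A sufficiently large $k$, independent of $N$, gives $e(t)\ge(N+1)^{-C}$. The integral of $e(t)^2$ over the first slab equals $\int_IE|X_t-\X_t|^2\,dt$, and the slab has volume $r\rho^{d-1}$. This proves the bound.
\end{proof}

\begin{theorem}\label{th:dich}
\begin{enumerate}
\item[(i)] Let $V'$ be monotone near $+\infty$. Let $X$ be locally nondeterministic, with kernel of type $(D,q)$. Then $\Err_N(X)$ decays faster than every power of $N$ if and only if
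\[
\sup_{x>0}\frac{x|\Ls'(x)|}{\Ls(x)}=\infty .
\]
In that case $\Err_N(X)\le C\exp(-cN^{1/(D+q)})$.
\item[(ii)] Let $\sigma$ be any sigmoid of Section~2, and let $X$ be Brownian motion. If {\rm(S)} holds, then $\Err_2(X)=0$. If {\rm(S)} fails, then $\Err_N(X)\ge(N+1)^{-C}$ for all $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:tails} and Theorems~\ref{th:upper} and~\ref{th:heavy}.

For (ii), take $M,a,b$ as in (S) and put $u(t)=\Ls(b+Mat)$. Use $\Phi_1=\Ls(0)u(s)$ and $\Phi_2=u(t)\Ls(0)$, with $c_1=1$ and $c_2=0$. Then $K=u(s)/(u(s)+u(t))$, and
\[
|K(t,s)-\mathbf 1_{\{s<t\}}|\le2^{2-M|t-s|}.
\]
The MSE is thus $O(1/M)$, and $M$ is arbitrary. If (S) fails, apply Theorem~\ref{th:heavy} with $I_0=[\frac12,1]$ and $\kappa=\frac12$.
\end{proof}

\section{Validation on explicit processes}

We check the hypotheses analytically for some standard activations and processes.

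\medskip\noindent\textbf{Activations.}
The logistic function and $\frac12(1+\tanh x)$ satisfy (G) and (E). For the Gaussian distribution function, $\Ls$ is a convolution of log-concave functions. Hence $V'$ is non-decreasing and $xV'(x)\to\infty$, so (G) holds by Lemma~\ref{lem:tails}. For $\sigma(x)=\frac12+x/(2\sqrt{1+x^2})$, we have $\Ls(x)\asymp x^{-3}$ and $\Ls'(x)=O(x^{-4})$ at $+\infty$, so (S) fails. Both sides of Theorem~\ref{th:dich} therefore occur under (P1)--(P3).

\medskip\noindent\textbf{Standard fractional Brownian motion.}
For $H\ne\frac12$, this process has the kernel \cite{DU}
\[
\zeta(t,s)=c_H(t-s)_+^{H-1/2}\,{}_2F_1\Bigl(H-\tfrac12,\tfrac12-H;H+\tfrac12;-\frac{t-s}s\Bigr).
\]
As a function of $z=(t-s)/s$, the last factor is holomorphic and $O((1+|z|)^{|H-1/2|})$ for $\operatorname{Re}z>0$. Cauchy's estimates in $y_1=t-s$ and $y_2=s$ give type $(2,2)$, with $\gamma=\min(H,1-H)$. Also, \eqref{eq:sing} holds on $[\frac12,1]$. For the logistic sigmoid we obtain
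\[
\exp(-CN^{1/2})\le\Err_N(X)\le C\exp(-cN^{1/4}).
\]

\medskip\noindent\textbf{Multifractional processes.}
Let $\zeta(t,s)=(t-s)_+^{H(t)-1/2}$, with $H:[0,1]\to(0,1)$ real analytic. On a complex neighbourhood of $[0,1]$ we have $\operatorname{Re}H\ge\gamma>0$. Hence $\zeta$ has type $(2,1)$, and (G) gives $\Err_N(X)\le C\exp(-cN^{1/3})$.

These two processes, and those of Corollary~\ref{cor:exact}, are locally nondeterministic on $[\frac12,1]^d$. Indeed, the variables $X_{t-jre_1}$ are independent of the noise on $\{s_1>t_1-r\}$. The integral of $\zeta(t,s)^2$ over that set is at least $cr^2$. So Theorem~\ref{th:dich}(i) applies to all of them.

\medskip\noindent\textbf{Mat\'ern-type fields.}
Let $H>0$, and let $X$ be the Bessel potential of order $H+d/2$ of white noise on $\T$. Its kernel is $c|t-s|^\nu K_\nu(|t-s|)$, where $2\nu=H-d/2$ and $K_\nu$ is the modified Bessel function. Cauchy's estimates give type $(d,1)$ for every $\gamma<\min(H,d/2)$. Under (G), therefore, $\Err_N(X)\le C\exp(-cN^{1/(d+1)})$, however small $H$ is.

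\section{Conclusion}

Normalization lets stochastic neurons pass the Karhunen--Lo\`eve bound, and the tails of the sigmoid decide whether rates beyond every power of $N$ are possible. For the logistic sigmoid we have found the exact order of $\log(1/\Err_N)$ for Riemann--Liouville fractional Brownian motion, for its rough multiparameter versions, and in the worst case over two general classes of random fields. In particular, for $H\ne\frac12$, an MSE of $\varepsilon$ for the first process requires, and is achieved by, a number of neurons of order $\log^2(1/\varepsilon)$.

These results count neurons; they do not bound the cost of evaluating each stochastic integral. The lower bounds of Theorems~\ref{th:lower} and~\ref{th:class} concern networks driven by the same noise as the target. The exact exponents for the Volterra representation of standard fractional Brownian motion and for individual Mat\'ern fields remain open.

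\end{document}
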